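# Optimal Robust Generalization Bounds for ℓ∞-dist Nets of Polynomial Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\ell_\infty$-dist net is 1-Lipschitz by design, so its margin certifies its robustness. For depth $L$ and width $W$, Zhang et al. (2021) showed that a training margin of $r+\delta$ gives test robustness at radius $r$ after $\tilde O(L^2W^4/\delta^2)$ samples. We determine how far this guarantee can be improved. For inputs in $[0,1]^d$, the optimal number of samples at constant accuracy is
$$\Theta\big(LW^2\min\{L\log W,\ \log(L/\delta)\}\big),$$
provided that $L\ge5$ is at most polynomial in $W/\delta$, $C\log(LW)\le d\le W$, $r\le1/3$ and $0\le\delta\le1/30$. The lower bound holds for every learning algorithm. Its main ingredient is a net that stores $\Omega(\log\min\{L,W\})$ bits per weight and retrieves each bit with constant margin, although none of its layers can amplify a signal.

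## 1. Introduction

A robustness certificate concerns a single input. To trust a classifier, we also need the certificates obtained on the training set to carry over to new data. The amount of data this takes is a basic property of any certifiable architecture.

Zhang et al. (2021) introduced $\ell_\infty$-dist nets, whose neurons compute $\|x-w\|_\infty+b$. Such a net is robust at radius $r$ wherever its margin exceeds $r$. Their Theorem 4.2 bounds the robust test error by the fraction of training points with margin at most $r+\delta$, plus $\tilde O(LW^2/(\delta\sqrt n))$. We call $\delta$ the *slack*. Their proof simulates the net by a much larger ReLU network, which suggests that the bound is loose.

It is less clear what the right bound is. The net has about $LW^2$ weights. ReLU networks can store many bits in each weight, but the known constructions read those bits by magnifying small differences, which a 1-Lipschitz layer cannot do. One might therefore expect a capacity of $O(LW^2)$, at least when the radius and the slack are constants.

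We show that this expectation is false, and find the correct order when the depth is at most polynomial in $W/\delta$. Our contributions are the following.

- We prove a robust generalization bound with error term $O(\sqrt{D/n})$, where $D=LW^2\min\{L\log W,\log(2L/\delta)\}$. It holds on $[0,1]^d$ for $d\le W$ and every depth, and it remains meaningful at zero slack (Section 4.1).
- We prove a matching lower bound for all learners, in the parameter range stated in the abstract. It holds at every radius $r\le1/3$. When $L$ is polynomial in $W$, the last one percent of a fixed radius multiplies the sample complexity by $\Omega(L)$ (Section 4.2).
- We show that depth increases the capacity of each weight even at constant margin. In particular, for $6\le L\le2^{p/4}$, fully connected nets of depth $L$ need $\Theta(2^p/\log L)$ weights to compute all Boolean functions of $p$ bits with margin $1/10$ (Section 5).

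## 2. Related Work

**Theory of $\ell_\infty$-dist Nets.** Zhang et al. (2021) bounded the VC dimension of these nets by $\tilde O(L^2W^4)$. Later work concentrated on expressive power. Two layers suffice to certify any separated dataset (Zhang et al., 2022a) and to compute any Boolean function (Zhang et al., 2022b). We know of no earlier sample complexity lower bound in terms of their depth and width.

**Capacity of Neural Networks.** Our upper bound uses two standard techniques: counting sign patterns (Goldberg & Jerrum, 1995) and rounding parameters (e.g., Long & Sedghi, 2020). Up to logarithms, the ordinary VC upper bound also follows from Bartlett et al. (2019) by using a sparse ReLU simulation. Our construction for small slack is a 1-Lipschitz version of bit extraction (Bartlett et al., 1998; 2019). That method gives only $O(1)$ bits per weight at constant margin, where we need a different construction.

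**Robust Generalization.** Schmidt et al. (2018) showed that robustness can require more data than accuracy. Cullina et al. (2018) studied the VC dimension of robust losses. Montasser et al. (2019) and Hanneke & Shaeiri (2026) treat general VC classes. Our lower bound uses the robust shattering argument of Montasser et al. The work lies in building a large robustly shattered set for this architecture at a prescribed radius.

**Coding and Coin Weighing.** Our constant-margin construction borrows two ideas. One is a constant-rate code in which each symbol has many disjoint recovery sets (Fazeli et al., 2015). The other is the triangular design for coin weighing of Lindström (1965), in the Fourier form of Bshouty (2009).

## 3. $\ell_\infty$-dist Nets and Max-Min Programs

### 3.1 Preliminaries

An $\ell_\infty$-dist net of depth $L$ takes $x^{(0)}=x\in\mathbb R^d$ and computes
$$x^{(l)}_k=\|x^{(l-1)}-w^{(l,k)}\|_\infty+b^{(l,k)},\qquad 1\le l\le L.$$
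The last layer has one neuron, and the output is $g(x)=-x^{(L)}_1$. Every neuron is a 1-Lipschitz function of $x$ in the $\ell_\infty$-norm. Let $\mathcal F$ be the class of nets of depth $L$ with at most $W$ neurons per layer, where $W\ge\max\{d,2\}$.

For a distribution on $[0,1]^d\times\{\pm1\}$, define the robust error and the margin error by
$$\gamma_r(g)=\Pr\big[\exists x':\|x'-x\|_\infty\le r,\ yg(x')\le0\big],\qquad \beta_r(g)=\Pr[yg(x)\le r].$$
The Lipschitz property gives $\gamma_r(g)\le\beta_r(g)$ for $g\in\mathcal F$. We write $\hat\beta_r$ for the margin error on $n$ i.i.d. samples. A *learner* maps a sample to an arbitrary classifier $f:\mathbb R^d\to\{\pm1\}$, possibly using randomness.

The letters $c,C$ denote positive absolute constants. With the convention $\log(1/0)=\infty$, put
$$D(\delta)=LW^2\min\Big\{L\log W,\ \log\frac{2L}{\delta}\Big\},\qquad D'(\delta)=LW^2\min\Big\{L\log W,\ \log\frac{2\min\{L,W\}}{\delta}\Big\}.$$
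These are equal if $L\le W$ or $\delta=0$. More generally, $D'\le D\le(\alpha+1)D'$ whenever $L\le(W/\delta)^\alpha$.

### 3.2 Adding a Radius to a Margin

We describe our constructions in the following language.

**Definition 3.1** (Program). A *program* is a layered circuit with input $z\in\{\pm\frac12\}^p$. Each gate takes the maximum or the minimum of finitely many terms. A term is a constant, or has the form $\pm h+a$ with $h$ in the preceding layer and $a\in\mathbb R$. The last layer is a single minimum gate. The width is the largest number of gates in a layer.

**Fact 3.2.** *Let $G$ be a program of depth at most $L$ and width at most $W/2-1$, and let $2p+2\le d$. Then some $g\in\mathcal F$ satisfies*
$$g(z+t\mathbf 1,\ t,\ z-t\mathbf 1,\ -t,\ 0,\dots,0)=G(z)+t\qquad\text{for all }z\in\{\pm\tfrac12\}^p,\ |t|\le1.$$

*Proof.* Pad the program to depth $L$. Add an input equal to $0$, copy it through the layers, and use it to express the constant terms. Replace each minimum gate by its negative, which is a maximum gate, and adjust the signs in the next layer. Now $G=-h_{\rm out}$, and every gate has the form
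$$h=\max\Big\{\max_{j\in I}(h_j+a_j),\ \max_{j\in J}(-h_j+a'_j)\Big\}.$$
Replace it by the two gates
$$h^\pm=\max\Big\{\max_{j\in I}(h_j^\pm+a_j),\ \max_{j\in J}(-h_j^\mp+a'_j)\Big\}.$$
By induction, $h^\pm=h\pm t$. In the last layer keep only $h^-_{\rm out}$, whose negative is $G+t$.

Each new gate has the form $\max_{j\in S}(\sigma_jv_j+a_j)$, with signs $\sigma_j$ and distinct inputs $v_j$. Take $w_j=-\sigma_j(a_j+M)$ for $j\in S$ and $w_j=0$ otherwise. On a bounded set, the gate equals $\|v-w\|_\infty-M$ once $M$ is large. So it is an $\ell_\infty$-dist neuron. ∎

The recursion for $h^\pm$ is that of interval bound propagation (Gowal et al., 2018), carried out inside the net. Choosing the sign of $t$ to agree with the label adds $|t|$ to the margin, however small the original margin was.

## 4. Robust Generalization of $\ell_\infty$-dist Nets

This section states the upper and lower bounds. All remaining proofs are in Appendix A.

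### 4.1 A Sharper Bound on the Robust Test Error

**Theorem 4.1.** *For every $t>0$, with probability at least $1-2e^{-2t^2}$, all $g\in\mathcal F$, $r\ge0$ and $\delta\in[0,1]$ satisfy*
$$\gamma_r(g)\le\hat\beta_{r+\delta}(g)+C\sqrt{\frac{D(\delta)}n}+\frac t{\sqrt n}.$$

Compared with the bound of Zhang et al. (2021), the error term loses a factor $W$ and the factor $1/\delta$. At constant slack it also loses a factor $\sqrt L$, up to logarithms.

### 4.2 A Lower Bound for Every Learner

**Theorem 4.2.** *Let $L\ge5$, $C\log(LW)\le d\le W$, $r\in[0,\frac13]$ and $\delta\in[0,\frac1{30}]$. Let $f$ be the output of any learner given $n$ samples.*

*(a) For some distribution,*
$$\mathbb E\,\gamma_r(f)\ge\inf_{g\in\mathcal F}\beta_{r+\delta}(g)+c\min\Big\{1,\sqrt{D'(\delta)/n}\Big\}.$$

*(b) If $n\le cD'(\delta)$, there is a distribution for which some $g\in\mathcal F$ has $\beta_{r+\delta}(g)=0$, but $\mathbb E\,\gamma_r(f)\ge1/4$.*

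By Theorem 4.1, a minimizer of $\hat\beta_{r+\delta}$ has expected robust error at most $\inf_g\beta_{r+\delta}(g)+O(\sqrt{D/n})$. So under these hypotheses, and with $L$ polynomial in $W/\delta$, the minimax rate is $\Theta(\min\{1,\sqrt{D/n}\})$. Plain margin training attains it. Adversarial training or a different output architecture can improve the worst-case rate by at most a constant factor.

**Corollary 4.3.** *Let $L\ge5$ and $C\log(LW)\le d\le W$. Then $\mathcal F$ has VC dimension $\Theta(L^2W^2\log W)$.*

*Moreover, let $r\in(0,\frac13]$, and consider the distributions on which some net in $\mathcal F$ has margin above $r$ almost surely. Expected robust error $0.1$ takes $O(LW^2\log(L/r))$ samples at radius $0.99r$, and $\Theta(L^2W^2\log W)$ samples at radius $r$.*

For comparison, ReLU networks of the same shape have VC dimension $O(L^2W^2\log(LW))$ (Bartlett et al., 2019). When $L$ is polynomial in $W$, the built-in Lipschitz constraint therefore does not reduce the order of the VC dimension.

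## 5. Storing Many Bits in Each Weight

Theorem 4.2 follows from Fact 3.2 and the next result.

**Theorem 5.1.** *Let $L\ge5$, $W\ge C\log(LW)$, $\delta\in[0,\frac1{30}]$ and $2^p\le cD'(\delta)$. For every labeling $y:\{\pm\frac12\}^p\to\{\pm1\}$, some program $G$ of depth at most $L$ and width at most $W/2-1$ satisfies $y(z)G(z)>3\delta$ for all $z$.*

We outline the two constructions. For small slack, the input selects a weight from a table, and repeated folding exposes one of its digits. The margin decays exponentially in the number of digits, which allows about $\log(1/\delta)$ bits per weight if there is enough depth.

For constant slack, a fine digit can affect the output only through a sum of many weights. We use the input to select a signed sum, and read the label from its value modulo one. The sum has to range over a long interval, whereas every neuron ranges over an interval of length at most one. We therefore keep only the position of the sum on a circle, represented by its distances to $k$ equally spaced points. If all $k$ registers receive the same increment, a 1-Lipschitz map converts this into a rotation with error $O(1/k)$.

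A weight lies on a single edge, so it can be added to only one register. Storing $k$ copies of it would cancel the gain. We store the increments in a code of rate $1/2$ instead, and the registers recover the same increment from $k$ disjoint sets of weights.

**Corollary 5.2.** *Let $6\le L\le2^{p/4}$. Let $W\ge p$ be the least width at which nets of depth $L$ compute every function $\{0,1\}^p\to\{\pm1\}$ with margin above $1/10$. Then $LW^2=\Theta(2^p/\log L)$.*

In particular, any encoding of these nets that preserves their predictions on points of margin above $1/10$ needs $\Omega(\log L)$ bits per weight.

## 6. Conclusion

We have determined the robust sample complexity of $\ell_\infty$-dist nets up to constant factors, under the hypotheses of Theorem 4.2 and for depth polynomial in $W/\delta$. For still deeper nets, our bounds differ by a factor of at most $\log(2L/\delta)/\log(2W/\delta)$, and we leave that range open. The constants in the constant-margin construction are large, so the factor $\log L$ is an asymptotic effect. The lower bounds are worst-case, and leave room for better guarantees on particular data distributions.

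## References

- Bartlett, P., Harvey, N., Liaw, C., Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- Bartlett, P., Maiorov, V., Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- Boucheron, S., Bousquet, O., Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- Bshouty, N. Optimal algorithms for the coin weighing problem with a spring scale. *COLT*, 2009.
- Cullina, D., Bhagoji, A., Mittal, P. PAC-learning in the presence of adversaries. *NeurIPS*, 2018.
- Devroye, L., Györfi, L., Lugosi, G. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- Fazeli, A., Vardy, A., Yaakobi, E. Codes for distributed PIR with low storage overhead. *ISIT*, 2015.
- Goldberg, P., Jerrum, M. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
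- Gowal, S., et al. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715, 2018.
- Hanneke, S., Shaeiri, A. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- Lindström, B. On a combinatorial problem in number theory. *Canadian Mathematical Bulletin*, 1965.
- Long, P., Sedghi, H. Generalization bounds for deep convolutional neural networks. *ICLR*, 2020.
- McShane, E. Extension of range of functions. *Bulletin of the AMS*, 1934.
- Montasser, O., Hanneke, S., Srebro, N. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.
- Schmidt, L., Santurkar, S., Tsipras, D., Talwar, K., Madry, A. Adversarially robust generalization requires more data. *NeurIPS*, 2018.
- Zhang, B., Cai, T., Lu, Z., He, D., Wang, L. Towards certifying $\ell_\infty$ robustness using neural networks with $\ell_\infty$-dist neurons. *ICML*, 2021.
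- Zhang, B., Jiang, D., He, D., Wang, L. Boosting the certified robustness of L-infinity distance nets. *ICLR*, 2022a.
- Zhang, B., Jiang, D., He, D., Wang, L. Rethinking Lipschitz neural networks and certified robustness: a Boolean function perspective. *NeurIPS*, 2022b.

## A. Proof of Theorems

### A.1 Proof of Theorem 4.1

Duplicating a neuron together with its outgoing weights does not change the function computed. So we may assume that all hidden layers have exactly $W$ neurons. We need one lemma for each term in the definition of $D$.

**Lemma A.1.** *The sets $\{(x,y):\exists x',\ \|x'-x\|_\infty\le r,\ yg(x')\le0\}$, for $g\in\mathcal F$ and $r\ge0$, have VC dimension $O(L^2W^2\log W)$.*

*Proof.* Collect the weights, the biases and $r$ into $\theta\in\mathbb R^P$, where $P\le3LW^2$. Expand each absolute value as a maximum of two terms, and push signs and constants towards the inputs. This writes $g(x')$ as a fixed max-min expression with at most $\Pi=(2W)^L$ leaves. Each leaf is $\pm(x'_i-\lambda(\theta))$ for a fixed linear form $\lambda$.

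Fix $(x,y)$, and list the numbers $\lambda(\theta)$ together with the numbers $x_i\pm r$. The list has at most $\Pi+2d\le2\Pi$ entries. Its ordering, including ties, determines whether $(x,y)$ belongs to the set. Indeed, if two parameter vectors give the same ordering, an increasing bijection of $\mathbb R$ carries one list to the other. Applied to each coordinate, it carries a witness $x'$ to a witness.

Membership of $n$ points is thus determined by the signs of $H=4n\Pi^2$ affine functions of $\theta$. For $H\ge P$, these have at most $\sum_{i\le P}2^i\binom Hi\le(2eH/P)^P$ sign patterns in $\{-,0,+\}^H$. If $n\ge P$ points are shattered, then $2^{n/P}\le8e\Pi^2n/P$. Hence $n=O(P\log\Pi)$. ∎

**Lemma A.2.** *For $\eta\in(0,1]$ there is a family $\mathcal C_\eta$ of subsets of $[0,1]^d\times\{\pm1\}$, with $\log|\mathcal C_\eta|=O(LW^2\log(2L/\eta))$, such that for all $g\in\mathcal F$ and $r\ge0$ some $E\in\mathcal C_\eta$ satisfies*
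$$\{yg(x)\le r\}\subseteq E\subseteq\{yg(x)\le r+\eta\}.$$

*Proof.* For each neuron or input $h$, let $\bar h=h-h(0)$. Then $|\bar h|\le1$ on the cube. Each neuron satisfies
$$\bar h=\max_{j,\ \sigma=\pm1}(\sigma\bar h_j+a_{j,\sigma}),$$
and evaluating at $0$ shows that $a_{j,\sigma}\le0$. Raising a constant below $-2$ to $-2$ changes nothing, because $\sigma\bar h_j-2\le-1\le\bar h$.

Write $yg(x)-r=y\bar g(x)+o_y$. Clip the two offsets $o_{\pm1}$ to $[-3,3]$, and call the resulting function $\psi$. The sets $\{\psi\le0\}$ and $\{\psi\le\eta\}$ are the two sets in the statement.

Now round all constants and offsets to multiples of $\eta/(2L+2)$. Errors add along the layers, so the rounded function $\tilde\psi$ is within $\eta/2$ of $\psi$. Take $E=\{\tilde\psi\le\eta/2\}$. There are at most $2LW^2+2$ rounded numbers, each with $O(L/\eta)$ possible values. ∎

*Proof of Theorem 4.1.* For a class of sets of VC dimension at most $V\ge1$, with probability at least $1-e^{-2t^2}$, no set has probability exceeding its empirical frequency by more than $C\sqrt{V/n}+t/\sqrt n$ (Boucheron et al., 2005, Section 3). Apply this to Lemma A.1. The robust training error is at most $\hat\beta_{r+\delta}(g)$, so we obtain the bound with $L^2W^2\log W$.

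Next, apply Hoeffding's inequality to every set in every $\mathcal C_{2^{-i}}$, $i\ge1$, with deviation
$$\sqrt{(\ln|\mathcal C_{2^{-i}}|+i)/(2n)}+t/\sqrt n.$$
The total failure probability is at most $\sum_ie^{-i-2t^2}\le e^{-2t^2}$. For $2^{-i}<\delta\le2^{1-i}$, the set $E$ from Lemma A.2 has probability at least $\gamma_r(g)$ and empirical frequency at most $\hat\beta_{r+\delta}(g)$. This gives the bound with $LW^2\log(2L/\delta)$. ∎

### A.2 Proof of Theorem 5.1

We regard the input as an *address* with four fields, each written in binary. It will have $O(\log(LW))$ bits, which is at most $W/4$ when $C$ is large. We copy these bits through all layers.

A *selector* for a condition equals $\frac12$ when the condition holds and $-\frac12$ otherwise. The selector for a given value of a field is a minimum of literals $\pm z_i$, so it costs one gate in any layer. Suppose that exactly one selector $s_i$ is positive, and that the corresponding value satisfies $|v_i|\le\frac12$. Then the *multiplexer* $\max_j\min\{v_j,s_j\}$ returns $v_i$.

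Let $\tau(\theta)=\frac14-\operatorname{dist}(\theta,\mathbb Z)$. This function is 1-Lipschitz and 1-periodic, with $\tau(0)=\frac14$ and $\tau(\frac12)=-\frac14$.

**Lemma A.3.** *Given reals $o_j$ and signs $y_j$ for $0\le j<B$, some $V\in\mathbb R$ satisfies $y_j\tau(8^{-j}V+o_j)\ge\frac3{16}$ for all $j$. This remains true if a multiple of $8^{B-1}$ is added to $V$.*

*Proof.* We need $8^{-j}V+o_j$ to be within $\frac1{16}$ of a prescribed point modulo one. First choose $V$ to achieve this for $j=0$. For $j=1,2,\dots$, adding a multiple of $8^{j-1}$ preserves the earlier values modulo one, and moves the $j$-th value by any desired multiple of $\frac18$. Adding a multiple of $8^{B-1}$ preserves all the values. ∎

#### Small slack

**Proposition A.4.** *Programs of the size allowed in Theorem 5.1 realize all labelings of $\Omega(LW^2\min\{L\log W,\log(1/\delta)\})$ addresses with margin above $3\delta$.*

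*Proof.* Let $F=\lfloor(L-2)/3\rfloor\ge1$. Let $K=8^s$ be the largest power of $8$ below a sufficiently small constant multiple of $W$. Let $B\le Fs$ be the largest integer with $\frac3{16}8^{1-B}>3\delta$. Then $B\ge1$, and $B=\Omega(\min\{L\log W,\log(1/\delta)\})$.

An address consists of a table $f\in[F]$, a row $i\in[K]$, a column $i'\in[K]$ and a level $0\le j<B$. Put $\lambda_j=8^{-j}$. For each $(f,i,i')$, apply Lemma A.3 with the labels negated and in reverse order, and set $a_{fii'}=8^{1-B}V$. We can take $a_{fii'}\in[-\frac12,\frac12]$. The number
$$\operatorname{dist}(a_{fii'},\lambda_j\mathbb Z)-\lambda_j/4=-\lambda_j\tau(a_{fii'}/\lambda_j)\tag{1}$$
has the required sign, and its magnitude exceeds $3\delta$. It remains to compute (1).

*Lookup.* In layer $f+1$, place the $K$ gates
$$\max\Big\{\max_i\big(\mathrm{row}_i-\tfrac12+a_{fii'}\big),\ -\mathrm{col}_{i'},\ -\mathrm{table}_f\Big\},\qquad i'\in[K],$$
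where the named signals are selectors. The gate for the addressed table and column equals the addressed entry $a$. All the other gates equal $\frac12$. A running minimum therefore delivers $a$ in layer $F+2$.

*Decoding.* We process $s$ consecutive levels in each of at most $F$ rounds. A round starting at level $j_0$ receives $v=a$ if $j_0=0$, and $v=\operatorname{dist}(a,\lambda_{j_0-1}\mathbb Z)$ otherwise. In both cases $|v|\le4\lambda_{j_0}$, and $\operatorname{dist}(v,\lambda_j\mathbb Z)=\operatorname{dist}(a,\lambda_j\mathbb Z)$ for $j\ge j_0$.

For each level $j$ of the round and each $\xi\in\lambda_j\mathbb Z$ with $|\xi|\le4\lambda_{j_0}$, the first layer of the round computes
$$|v-\xi|\qquad\text{and}\qquad\max\{|v-\xi|-\lambda_j/4,\ -\mathrm{level}_j\}.$$
This takes $O(K)$ gates. The second layer obtains the next $v$ as the minimum of the gates of the first kind at the round's last level. It also adds all gates of the second kind to a running minimum. Levels that are not addressed contribute at least $\frac12$, so the final minimum is (1).

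The depth is at most $3F+2\le L$. The width is at most $W/4+O(K)\le W/2-1$. There are $FK^2B$ addresses. ∎

#### Constant slack

For an integer $k\ge2$ that is even, define $\Phi(\theta)=(\tau(\theta-j/k))_{0\le j<k}$. The next lemma converts a common increment of the coordinates into a rotation.

**Lemma A.5.** *There is a 1-Lipschitz map $R:\mathbb R^k\to\mathbb R^k$, computed by two layers of at most $k(k+1)$ gates each, such that*
$$\|R(\Phi(\theta)+v\mathbf 1)-\Phi(\theta+v)\|_\infty\le2/k\qquad\text{for all }\theta\in\mathbb R,\ |v|\le\tfrac12.$$

*Proof.* Let $\Gamma$ be the set of pairs $(\theta,v)$ of multiples of $1/k$ with $0\le\theta<1$ and $|v|\le\frac12$. Take $(\theta,v),(\theta',v')\in\Gamma$, and choose $\Delta\equiv\theta-\theta'\pmod 1$ with $|\Delta|\le\frac12$.

The function $\Phi_j$ has slope $1$ on $[j/k-\frac12,j/k]$ modulo one. Choose $j$ so that $j/k$ is, modulo one, the right endpoint of the interval between $\theta'$ and $\theta'+\Delta$. Then $\Phi_j(\theta)-\Phi_j(\theta')=\Delta$, and so
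$$\|\Phi(\theta+v)-\Phi(\theta'+v')\|_\infty\le|\Delta+v-v'|\le\|\Phi(\theta)+v\mathbf 1-\Phi(\theta')-v'\mathbf 1\|_\infty.\tag2$$
Define $R$ by the extension formula of McShane (1934):
$$R_j(h)=\max_{(\theta,v)\in\Gamma}\big(\Phi_j(\theta+v)-\|h-\Phi(\theta)-v\mathbf 1\|_\infty\big).$$
This map is 1-Lipschitz, and by (2) it has no error on $\Gamma$. Rounding an arbitrary pair to $\Gamma$, with $\theta$ taken modulo one, moves the argument of $R$ and the target by at most $1/k$ each. ∎

From now on, let $k=2^{12B}$ and $T=k^3$ for a sufficiently large integer $B$. Divide the *steps* $1,\dots,T$ into $k/32$ consecutive *phases* of $32k^2$ steps. We show that $T$ small numbers can encode $\Omega(TB)$ labels through signed sums modulo one.

**Lemma A.6.** *There is a family $\mathcal Q\subseteq\{0,\pm1\}^T$ with $TB/2\le|\mathcal Q|\le TB$ such that, for every labeling $y$ of $\mathcal Q$, some $u\in\mathbb R^T$ satisfies:*

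1. *$y(q)\,\tau(\langle q,u\rangle)\ge\frac3{16}$ for all $q\in\mathcal Q$;*
2. *$\|u\|_\infty\le\frac1{64k}$;*
3. *$|\sum_{S\in I}q(S)u(S)|\le\frac1{32}$ for all $q\in\mathcal Q$ and all initial segments $I$ of a phase.*

*Proof.* Identify the steps with the subsets $S$ of $[36B]$, and put $\chi_A(S)=(-1)^{|A\cap S|}$. At least half of the sets $A\subseteq[36B]$ have $|A|\ge3B$. For each such $A$ and each $0\le j<B$, let $J$ consist of the $3j$ smallest elements of $A$, and define
$$q_{A,j}(S)=8^{-j}\sum_{J'\subseteq J}\chi_{A\setminus J'}(S)=\chi_{A\setminus J}(S)\,\mathbb I[S\cap J=\emptyset].$$
These vectors are distinct, and they form $\mathcal Q$.

We take $u=T^{-1}\sum_AV_A\chi_A$. By orthogonality,
$$\langle q_{A,j},u\rangle=8^{-j}V_A+o_{A,j},$$
where $o_{A,j}$ depends only on the $V_{A'}$ with $A'\subsetneq A$.

Choose the $V_A$ in order of increasing $|A|$, with $V_A=0$ for $|A|<3B$. For every other $A$, Lemma A.3 provides a residue class modulo $U=8^{B-1}\le k^{1/4}$ that gives property 1 for all $q_{A,j}$. Let $v\in[0,U)$ represent this class. Set $V_A=v$ with probability $1-v/U$, and $V_A=v-U$ otherwise. Then property 1 always holds, and the $V_A$ are martingale differences bounded by $U$.

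For a fixed nonzero $\phi\in\mathbb R^T$, we have $\langle\phi,u\rangle=\sum_AV_A\langle\phi,\chi_A\rangle/T$. By Parseval's identity, the squares of these coefficients sum to $\|\phi\|_2^2/T$. Azuma's inequality gives
$$\Pr[|\langle\phi,u\rangle|>\eta]\le2\exp\Big(-\frac{\eta^2T}{2U^2\|\phi\|_2^2}\Big).$$
The conditions in property 2 have $\|\phi\|_2^2=1$ and $\eta=1/(64k)$. Those in property 3 have $\|\phi\|_2^2\le32k^2$ and $\eta=1/32$. Each fails with probability at most $2\exp(-2^{-16}\sqrt k)$. There are at most $T+T^2B\le k^7$ conditions, so for large $B$ they all hold with positive probability. ∎

**Proposition A.7.** *If $\min\{L,W\}$ exceeds an absolute constant, programs of the size allowed in Theorem 5.1 realize all labelings of $\Omega(LW^2\log\min\{L,W\})$ addresses with margin at least $\frac18$.*

*Proof.* We describe a block of stored numbers and a procedure for reading it. We then implement many blocks in one program.

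*Storing a block.* Consider the affine plane over the field with $k$ elements. A *query* is a pair $(\pi,q)$, where $\pi$ is a point of the plane and $q\in\mathcal Q$. Given labels for all queries, choose a vector $u_\pi$ for each point $\pi$ by Lemma A.6.

For each step $S$, store the $k^2$ numbers $u_\pi(S)$. Also store the sum $\sum_{\pi\in\ell}u_\pi(S)$ for each of the $k^2$ nonvertical lines $\ell$. A block thus has $m=2k^5$ stored numbers, each of magnitude at most $\frac1{64}$. It has between $mB/4$ and $k^6$ queries.

*Reading a block.* Use $k$ registers, initialized to $\Phi(0)$, and assign one of the $k$ slopes to each register. To answer $(\pi,q)$, go through the steps in order. At step $S$, each register uses the line through $\pi$ with its own slope. It adds $q(S)$ times the stored sum of that line, and it subtracts $q(S)u_{\pi'}(S)$ for every other point $\pi'$ on the line. At the end of each phase, apply the map $R$ to the registers.

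Every register gains exactly $q(S)u_\pi(S)$ in step $S$. Distinct lines through $\pi$ have no other common point. So *each stored number is added to or subtracted from at most one register*. The order of operations within a step is immaterial, so we can scan the stored numbers in an order that does not depend on the query.

By property 3, the total increment in a phase has magnitude at most $\frac1{32}$. By Lemma A.5 and induction, after $i$ phases the registers are within $2i/k\le\frac1{16}$ of $\Phi(\theta)$, where $\theta$ is the sum of all increments so far. By property 2, the partial changes within a step have magnitude at most $2k/(64k)=\frac1{32}$. Hence every register always has magnitude at most
$$\tfrac14+\tfrac1{16}+\tfrac1{32}+\tfrac1{32}=\tfrac38.$$
At the end, register $0$ is within $\frac1{16}$ of $\tau(\langle q,u_\pi\rangle)$. By property 1, it has the correct sign and magnitude at least $\frac18$.

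*Packing the blocks.* A *table* is a $K\times K$ array of blocks. An address specifies a table, a row, a column and a query. We process a table in $m$ stages, one for each position in the scan. In a given stage, let $a_{ii'}$ be the number at that position in block $(i,i')$.

The query determines an instruction: either add this number with a sign $\sigma$ to a specified register, or skip it. The selector for any set of instructions is a maximum of query selectors, or is the constant $-\frac12$. A multiplexer forms $v$, equal to $\sigma$ times the specified register, or to $0$ for a skip. Two further layers, of $K$ gates each, compute
$$h_{i'}=\max_i\big(\min\{v,\mathrm{row}_i\}+a_{ii'}\big),\qquad i'\in[K].$$
The addressed row $i^*$ contributes $v+a_{i^*i'}\ge-\frac38-\frac1{64}$. Every other row contributes at most $-\frac12+\frac1{64}$. Hence $h_{i'}=v+a_{i^*i'}$. A multiplexer picks the addressed column. Further multiplexers write $\sigma h_{i'}$ to the specified register, if there is one, and preserve the other registers. This carries out the instruction exactly.

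Each stage and each application of $R$ takes $O(1)$ layers. We process the tables one after another. After each table, a multiplexer copies register $0$ to an output register if that table is the addressed one. So for an absolute constant $C_1$, each table takes at most $C_1m$ layers, and the width is at most $W/4+C_1(K+k^6)$.

Take $K=\lfloor W/(16C_1)\rfloor$, and take the largest $B$ with $k^6=2^{72B}\le\min\{L,W\}/(16C_1)$. The width is then at most $W/2-1$. There is room for $\lfloor(L-1)/(C_1m)\rfloor=\Omega(L/m)$ tables and a final minimum gate. The number of addresses is at least
$$\Omega(L/m)\cdot K^2\cdot mB/4=\Omega(LW^2\log\min\{L,W\}).\qquad∎$$

*Proof of Theorem 5.1.* We have $\frac18>3\delta$ and
$$D'(\delta)\le LW^2\min\{L\log W,\log(1/\delta)\}+LW^2\log(2\min\{L,W\}).$$
So Proposition A.4 or Proposition A.7 supplies $\Omega(D'(\delta))$ addresses. If $\min\{L,W\}$ is too small for Proposition A.7, the second term is at most a constant times the first, and Proposition A.4 suffices.

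Restrict each of the four fields to a range whose size is a power of two. This loses a factor of at most $16$ and makes the addresses a full Boolean cube. For a smaller cube, fix the surplus bits. ∎

### A.3 Proof of Theorem 4.2

Take the largest $p$ allowed by Theorem 5.1, and put $N=2^p=\Theta(D'(\delta))$. For large $C$ we have $N\ge2$ and $2p+2\le d$. For $z\in\{\pm\frac12\}^p$, define
$$x_z=\tfrac12\mathbf 1+\tfrac13(z,0,z,0,0,\dots,0),\qquad e=(\mathbf 1_{p+1},-\mathbf 1_{p+1},0,\dots,0).$$
Since $r\le\frac13$, the points $x_z\pm re$ lie in $[0,1]^d$.

Given a labeling $b$, take the program $G$ from Theorem 5.1 and the net $g$ from Fact 3.2. The function $g_b(x)=\frac13g(3x-\frac32\mathbf 1)$ belongs to $\mathcal F$, as one sees by scaling all parameters and shifting the first-layer weights. It satisfies
$$b(z)\,g_b\big(x_z+b(z)re\big)=\tfrac13b(z)G(z)+r>r+\delta.\tag3$$

Now take any distribution of pairs $(z,y)$, and give the learner the examples $(x_z+yre,\ y)$. The point $x_z$ is an allowed perturbation of such an example. Together with (3), this gives
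$$\gamma_r(f)\ge\Pr[f(x_z)\ne y],\qquad \inf_{g\in\mathcal F}\beta_{r+\delta}(g)\le\min_b\Pr[b(z)\ne y].$$
Thus $z\mapsto f(x_z)$ is an ordinary learner for the class of all labelings of $N$ points, and its excess error is at most $\gamma_r(f)-\inf_g\beta_{r+\delta}(g)$.

For $N\ge2$, every such learner has expected excess error at least $c\min\{1,\sqrt{N/n}\}$ on some distribution (Devroye et al., 1996, Chapter 14). This proves (a).

For (b), choose $b$ uniformly at random, let $z$ be uniform, and set $y=b(z)$. By (3), $\beta_{r+\delta}(g_b)=0$. If $n\le N/2$, at least half of the points $z$ are unseen, and the learner errs on each of them with probability $\frac12$. So some $b$ gives $\mathbb E\,\gamma_r(f)\ge\frac14$. ∎

### A.4 Proofs of the Corollaries

*Proof of Corollary 4.3.* The VC upper bound follows from Lemma A.1 with $r=0$. The lower bound is (3) with $r=\delta=0$.

For the sample upper bounds, output the sign of any net with $\hat\beta_r=0$. Apply Theorem 4.1 with radius $0.99r$ and slack $0.01r$, or with radius $r$ and slack $0$, and integrate the tail in $t$. The sample lower bound is Theorem 4.2(b) with $\delta=0$. ∎

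*Proof of Corollary 5.2.* Apply Lemma A.2 with $r=0$ and $\eta=\frac1{10}$. If $g$ computes a Boolean function with margin above $\frac1{10}$, then on the Boolean cube the set $E$ consists exactly of the wrongly labeled pairs. So $E$ determines the function. Therefore $2^{2^p}\le|\mathcal C_{1/10}|$, which gives $LW^2=\Omega(2^p/\log L)$.

Conversely, take $W=\lceil C\sqrt{2^p/(L\log L)}\,\rceil$ with $C$ large. Then $W\ge C2^{p/4}\ge\max\{L,2p+2\}$, and Theorem 5.1 applies with depth $L-1$ and $\delta=\frac1{30}$. Use Fact 3.2 with $t=0$. One additional first layer supplies the required inputs: two copies of $z=x-\frac12\mathbf 1$, and two copies of $\|x-\frac12\mathbf 1\|_\infty-\frac12$, which vanishes on $\{0,1\}^p$. ∎
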